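# Counting Latent Classes in Instance Discriminative Self-supervised Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A common explanation of InfoNCE is that it contains the loss of a classification task. Nozawa and Sato (2021) gave a bound of this kind for instance discrimination. However, their bound and its successors carry a gap term that measures the spread within the latent classes. We ask how small the gap can be when the classes and the linear classifier may be chosen freely, and we find that the temperature $t$ decides. With fewer than $e^{1/t}$ classes, no choice removes the gap in the worst case. With $e^{1.043/t}\,\mathrm{poly}(1/t,1/\varepsilon)$ classes, the gap falls to $\varepsilon$ for every distribution, augmentation and normalized encoder, in every dimension. The exponent is exactly $1/t$ when the views of each input have mean cosine at most $1/2$. If the class must be computed from one augmented view, the number required rises to $\exp\big((1+o(1))/(4t^2\varepsilon)\big)$.

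## 1 Introduction

Instance discrimination trains an encoder to match two augmented views of an input against $K$ negative samples, usually with the InfoNCE loss (van den Oord et al., 2018; Chen et al., 2020). Clustering-based methods instead train it to predict one of $C$ pseudo-labels (Caron et al., 2018, 2020). Theory links the two by bounding InfoNCE from below by a classification loss on latent classes.

Arora et al. (2019) obtained such a bound for positive pairs that are independent given the class. Nozawa and Sato (2021) treated pairs made by augmentation, at the price of a gap term $d(f)$. They observed that it barely changes with $K$, and they used the rest of their bound to justify clustering-based methods. The term is large, though: it lies between $-0.95$ and $-1.84$ in their experiments. Later bounds improve the coefficients but keep a term of this type (Wang et al., 2022; Zhang et al., 2025), and Wang et al. (2026) show that it cannot be dropped for prescribed classes.

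This leaves open whether the gap comes only from a poor choice of classes. The question matters for clustering-based methods, which choose their own.

**Contributions.** Section 3 identifies the best possible gap term and shows that class means cannot make it small with a number of classes independent of the dimension. Section 4 determines the logarithm of the number of classes needed to remove the gap. The leading constant is exact for weakly aligned encoders and is within $4.3\%$ in general. For classes computed from a single view, we find a much larger threshold, with its exact leading constant.

## 2 InfoNCE at Temperature $t$

An input $x$ has an arbitrary distribution $\mathcal D$, and $a,a^+$ are i.i.d. random augmentations. The encoder $f$ takes values in the unit sphere of $\mathbb R^h$. Put $z=f(a(x))$ and $z^+=f(a^+(x))$. With negatives $z_1^-,\dots,z_K^-$ drawn independently from the law of $z$,

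$$
L_{\rm Info}(f)=-\mathbb E\ln\frac{e^{z\cdot z^+/t}}{e^{z\cdot z^+/t}+\sum_k e^{z\cdot z_k^-/t}} .
$$

As $K\to\infty$, the quantity $\ln(K+1)-L_{\rm Info}(f)$ tends to the *InfoNCE value* (Wang and Isola, 2020)

$$
V(f)=\mathbb E[z\cdot z^+]/t-\mathbb E_z\ln\mathbb E_{z^-}e^{z\cdot z^-/t}.
$$

Let $\mu(x)=\mathbb E_a f(a(x))$. Then $\|\mu(x)\|^2$ is the mean cosine between two views of $x$. We call $f$ *weakly aligned* if $\|\mu(x)\|^2\le1/2$ almost surely. Entropy $H$ and mutual information $I$ are in nats.

## 3 Extension of the Framework to Freely Chosen Latent Classes

### 3.1 Classification Tasks

**Definition 1 (Tasks and Gain).** An *input task* is a label $c\in\{1,\dots,C\}$ computed from $x$, possibly with randomization. A *view task* is the special case in which $c$ is computed from $a^+(x)$ alone. The classifier sees a fresh view $a(x)$.

Let $\rho$ be the law of $c$, with empty classes discarded. Let $L_{\rm sup}(f,c)$ be the infimum of the cross-entropy over classifiers with logits $Wz+b$. The *gain* of the task is

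$$G(f,c)=H(\rho)-L_{\rm sup}(f,c).$$

An input task is a decomposition $\mathcal D=\sum_c\rho(c)\mathcal D_c$, which is the latent class model of Nozawa and Sato. The loss $L_{\rm Info}$ is the same for every decomposition.

### 3.2 The Best Possible Gap Term

Let $\mathrm{Col}$ count the negatives in the anchor's class, so that $\mathrm{Col}\sim\mathrm{Bin}(K,\rho(c))$ given $c$. Let $\mu_c=\mathbb E[z\mid c]$, and let $L^\mu_{\rm sup}$ be the loss of the mean classifier, whose logits are $z\cdot\mu_j/t$. For uniform $\rho$, Nozawa and Sato state that

$$
L_{\rm Info}\ge\tfrac12\Big\{\upsilon L^\mu_{\rm sup}+(1-\upsilon)L^\mu_{\rm sub}+\mathbb E\ln(\mathrm{Col}+1)\Big\}+d(f),
\qquad d(f)=-\tfrac1t\,\mathbb E\|\mu(x)-\mu_c\|^2. \tag{1}
$$

Here $\upsilon$ is the probability that $K+1$ draws cover all classes, and $L^\mu_{\rm sub}$ is the average loss on the sampled classes when they do not. Our proofs do not use (1).

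Both $L_{\rm Info}$ and the collision term grow like $\ln K$, so a bound that stays informative for large $K$ needs coefficient $1$ in place of $1/2$. The next statement identifies the gap in such a bound.

**Proposition 2 (Exact Gap).** For every encoder and every task with at most $C$ classes,

$$
\Big|L_{\rm Info}-L_{\rm sup}-\mathbb E\ln(\mathrm{Col}+1)-(G-V)\Big|\le\frac{C+e^{2/t}}K .
$$

Thus the best replacement for $d(f)$ is $G-V$. Removing the gap means finding a task whose gain reaches the InfoNCE value. All proofs are in Appendix A.

### 3.3 Limitations of Eq. (1)

One might try to shrink $d(f)$ by refining the classes, for instance by $k$-means. This fails in high dimension.

**Example 3 (Noisy Hypercube).** Fix $\alpha\in(0,1]$. Let $x$ be uniform on $\{\pm1\}^h$. The augmentation flips each coordinate independently with probability $(1-\sqrt\alpha)/2$, and $f(x)=x/\sqrt h$. Then $\|\mu(x)\|^2=\alpha$.

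**Proposition 4 (Failure of Class Means).** In Example 3, $V(f)\ge\alpha/t-1/(2ht^2)$, and no normalized encoder has value above $\alpha/t$. Every input task with $C$ equiprobable classes satisfies

$$
d(f)\le-\frac\alpha t\Big(1-\frac{2\ln C}h\Big),\qquad L^\mu_{\rm sup}\ge\ln C-\frac{2\alpha\ln C}{th}.
$$

Unless $C$ is exponential in $h$, the term $d(f)$ cancels almost the whole InfoNCE value, and the mean classifier's loss stays near that of random guessing. We therefore allow general linear classifiers.

## 4 Bounds on the Number of Latent Classes

### 4.1 Fewer than $e^{1/t}$ Classes cannot Remove the Gap

**Theorem 5 (Lower Bound).** In Example 3, every input task with at most $C$ classes has $G\le\alpha\ln C$, even if the classifier may be any function of the view. Hence

$$
G-V\le-\alpha\Big(\frac1t-\ln C\Big)+\frac1{2ht^2}.
$$

The encoder in this example is nearly optimal. Its value is only about $\alpha/t$, so the trivial bound $G\le\ln C$ would demand only $e^{\alpha/t}$ classes. The theorem demands $e^{1/t}$ for every $\alpha$.

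### 4.2 About $e^{1/t}$ Classes Always Suffice

Our main result shows that no distribution is much worse than Example 3. Put

$$\kappa=\frac{(\sqrt2-1)^2}4<0.043 .$$

**Theorem 6 (Bound without a Variance Term).** Take any distribution, augmentation and normalized encoder. Let $A=1$ if the encoder is weakly aligned, and $A=1+\kappa$ otherwise. If $0<\varepsilon\le1$ and

$$
C\ge\Big(\frac{30(1+1/t)}\varepsilon\Big)^4e^{A/t},
$$

then some input task with $C$ equiprobable classes has $G\ge V-\varepsilon$. For this task and every $K$,

$$
L_{\rm Info}\ \ge\ L_{\rm sup}+\mathbb E\ln(\mathrm{Col}+1)-\varepsilon-\frac{C+e^{2/t}}K. \tag{2}
$$

Let $C_{\rm in}(t,\varepsilon)$ be the least $C$ such that an input task with at most $C$ classes and $G\ge V-\varepsilon$ always exists. Define $C^{\rm weak}_{\rm in}$ in the same way for weakly aligned encoders. Theorem 6 bounds both from above. Theorem 5, with $h\to\infty$ and $\alpha=1$ or $1/2$, bounds both from below.

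**Corollary 7 (Threshold).** For fixed $\varepsilon\in(0,1]$ and $t\to0$,

$$
\frac1t-2\varepsilon\le\ln C^{\rm weak}_{\rm in}\le\frac1t+O\Big(\ln\frac1t\Big),
\qquad
\frac1t-\varepsilon\le\ln C_{\rm in}\le\frac{1+\kappa}t+O\Big(\ln\frac1t\Big).
$$

**Remark (Below the threshold).** The value $V$ is concave in $1/t$ and vanishes at $1/t=0$, while $G$ does not depend on $t$. For $\lambda\in(0,1]$, Theorem 6 at temperature $t/\lambda$ therefore gives $G\ge\lambda V-\varepsilon$ with $e^{A\lambda/t}$ classes, up to the same polynomial factor. By Theorem 5, $e^{\lambda/t}$ classes cannot guarantee a larger fraction of $V$.

The proof of Theorem 6 rests on a Gaussian moment inequality. From now on, write

$$
\beta=1/t,\qquad \xi=\sqrt\beta\,z,\qquad \xi^+=\sqrt\beta\,z^+,\qquad m(x)=\sqrt\beta\,\mu(x).
$$

With $\xi'$ an independent copy of $\xi$, define

$$
\Lambda(\xi)=\ln\mathbb E_{\xi'}e^{\xi\cdot\xi'},\qquad
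\Psi(\theta)=\ln\mathbb E\,e^{\theta\cdot\xi-\Lambda(\xi)},\qquad
T(\theta,m)=\theta\cdot m-\Psi(\theta)-\|m\|^2 .
$$

In this notation $V=\mathbb E\|m\|^2-\mathbb E\Lambda(\xi)$.

**Lemma 8 (Moment Inequality).** Let $\zeta\sim N(0,I_h)$. For $n=1$ and for every real $n\ge2$,

$$
\mathbb E\exp\big(n\Psi(\sqrt{2/n}\,\zeta)\big)\le e^{\beta+\Psi(0)}. \tag{3}
$$

Moreover $\Psi(\theta)\le\|\theta\|^2/4$ for all $\theta$, so the right side is at most $e^\beta$.

We will see that giving class $c$ the weight vector $\theta_c$ yields $G\ge V+\mathbb E\,T(\theta_c,m(x))$. The problem is then to cover the inputs with few sets of the form $\{T(\theta,m)\ge-\varepsilon\}$. Lemma 8 makes this possible because its right side depends on neither $h$ nor $n$.

The constant $\kappa$ arises only because $1<n<2$ is excluded. Inequality (3) is false in that range: for $\xi$ uniform on $\pm\sqrt\beta$, the log-ratio of its two sides is $(n-1)(\frac1n-\frac12)\beta^2+O(\beta^3)$.

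### 4.3 The Temperature Acts as an Information Bottleneck

If a label is measured by its information rather than by its number of values, both $\varepsilon$ and the polynomial factor disappear.

**Proposition 9 (Information Version).** Let $A=1$ if $\mathbb E[z\cdot z^+]\le1/2$, and $A=1+\kappa$ otherwise. For every $t>0$ there is a random variable $Y$, conditionally independent of $z$ given $x$, with

$$I(x;Y)\le A/t\qquad\text{and}\qquad I(z;Y)\ge V(f).$$

In neither case can $A$ be replaced by a constant below $1$.

The usual reading of InfoNCE is $V\le I(z;z^+)$. Proposition 9 adds that, for normalized features, $V$ lies below the information bottleneck curve at rate $A/t$.

### 4.4 Consequences for Clustering-based Methods

DeepCluster assigns a label to each input (Caron et al., 2018). SwAV computes a code from one view and predicts it from another (Caron et al., 2020). Nozawa and Sato give both the same justification. In the worst case, however, they need very different numbers of classes.

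Let $M_C$ be the expected maximum of $C$ independent standard normals, so $M_C^2\sim2\ln C$. Define $C_{\rm view}(t,\varepsilon)$ like $C_{\rm in}$, using view tasks.

**Theorem 10 (View Tasks).** For every normalized encoder and every $C\ge2$, some view task with at most $C$ classes has

$$G\ge V-\frac1{2t^2M_C^2}.$$

In Example 3, every such task has $G\le\alpha^2\ln C$, for any classifier. Consequently, for $\varepsilon\le1/(2t)$,

$$
\frac1{4t^2\varepsilon}\le\ln C_{\rm view}(t,\varepsilon)\le\frac{1+o(1)}{4t^2\varepsilon}\qquad\text{as }t^2\varepsilon\to0 .
$$

At a fixed temperature, input tasks need polynomially many classes in $1/\varepsilon$, while view tasks need exponentially many. At a fixed $\varepsilon$, the exponents have orders $1/t$ and $1/t^2$.

## 5 Related Work

### 5.1 Contrastive and Supervised Losses

For conditionally independent positives, Ash et al. (2022) and Bao et al. (2022) improved the dependence on $K$ in the bound of Arora et al. (2019). For augmented positives, Wang et al. (2022) and Zhang et al. (2025) obtained coefficient $1$ with a within-class variance term.

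The closest earlier limitation is Proposition 3 of Wang et al. (2026). They replace the variance by $\mathbb E\|\mu(x)-\mu_c\|$ and construct one labeling for which the mean classifier requires this term. Saunshi et al. (2022) show that, with disjoint augmentations, the contrastive loss alone cannot guarantee accuracy on prescribed labels. Theorem 5 applies to every labeling and every classifier. Theorem 6 gives the converse, which Proposition 4 shows cannot be reached through within-class variance.

Luthra et al. (2025) show that deleting same-class negatives changes a contrastive loss by $O(1/C)$ at fixed temperature. Their supervised loss keeps the instance-level positive, so it is not the loss of a $C$-class classifier.

### 5.2 Sources of the Techniques

Estimates like Proposition 2 are standard; see Wang and Isola (2020) and Whiteley (2026). Our lower bounds apply the strong data processing inequality of Ahlswede and Gács (1976). The labels in Theorem 10 use the Gaussian rounding of Frieze and Jerrum (1997). The information bottleneck is due to Tishby et al. (1999).

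Lemma 8 is proved by Gaussian interpolation, a standard method. Bennett, Carbery and Tao (2006) proved a related monotonicity for real powers of sums of Gaussians. We know of no earlier statement of (3) or of the covering lemma derived from it.

## 6 Conclusion

A bound of the form (1) can be improved to coefficient $1$ and an arbitrarily small gap, with no assumption on the data, provided that the classes can be chosen. The cost is $\ln C\approx1/t$, and it cannot be avoided. Computing the class from one view raises the cost to $1/(4t^2\varepsilon)$.

**Limitations.** For general encoders we leave the leading constant between $1$ and $1.043$, and trained encoders are often not weakly aligned. The classes in Theorem 6 depend on the encoder, so it gives no guarantee for a prescribed downstream task. Its polynomial factor is too large to suggest a practical number of prototypes, and (2) is informative only for large $K$. We ran no experiments.

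## Appendix A: Proofs

### A.1 Proof of Proposition 2

Jensen's inequality over the negatives gives

$$L_{\rm Info}\le\mathbb E\ln\big(1+Ke^{\Lambda(\xi)-\xi\cdot\xi^+}\big)\le\ln K-V+e^{2\beta}/K.$$

For the reverse bound, condition on $z$ and put $U_k=e^{\beta z\cdot z_k^--\Lambda(\xi)}$. These are i.i.d. with mean $1$ and lie in an interval $[u_0,e^{2\beta}u_0]$ with $u_0\le1$. Hence $\operatorname{Var}U_k\le(e^{2\beta}-1)u_0$, and their average $\bar U$ satisfies

$$
-\mathbb E\ln\bar U\le\mathbb E[1/\bar U]-1=\mathbb E\frac{(\bar U-1)^2}{\bar U}\le\frac{e^{2\beta}-1}K .
$$

Dropping the positive from the denominator gives $L_{\rm Info}\ge\ln K-V+\mathbb E\ln\bar U$. Since $\ln(K+1)-\ln K\le1/K$,

$$|L_{\rm Info}-\ln(K+1)+V|\le e^{2\beta}/K.$$

Next, $\mathbb E[\mathrm{Col}+1\mid c]=1+K\rho(c)$ and $\mathbb E[(\mathrm{Col}+1)^{-1}\mid c]\le1/((K+1)\rho(c))$. Applying Jensen's inequality to each gives

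$$0\le\mathbb E\ln(\mathrm{Col}+1)-\ln(K+1)+H(\rho)\le C/K.$$

Combine the last two displays with $L_{\rm sup}=H(\rho)-G$. ∎

### A.2 Proofs of Proposition 4 and Theorem 5

In Example 3, $\Lambda=h\ln\cosh(\beta/h)\le\beta^2/(2h)$, which gives the lower bound on $V(f)$.

For any normalized encoder, Jensen's inequality gives $\mathbb E\Lambda\ge\|\mathbb E\xi\|^2$. Its value is therefore at most $\beta\,\mathbb E\|\mu(x)-\mathbb Ez\|^2$. The augmentation multiplies Fourier coefficients of degree $k$ by $\alpha^{k/2}$, so this is at most $\alpha\beta$.

Independence of the coordinates and Pinsker's inequality give

$$
\ln C\ge I(c;x)\ge\sum_iI(c;x_i)\ge\tfrac12\,\mathbb E\big\|\mathbb E[x\mid c]\big\|^2 .
$$

Thus $\mathbb E\|\mu_c\|^2\le2\alpha(\ln C)/h$. We also have $d(f)=-\beta(\alpha-\mathbb E\|\mu_c\|^2)$. The class means average to zero, so Jensen's inequality gives $L^\mu_{\rm sup}\ge\ln C-\beta\,\mathbb E\|\mu_c\|^2$. This proves Proposition 4.

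We use the following strong data processing inequality (Ahlswede and Gács, 1976; see Anantharam et al., 2013, for this form). Let $(X_i,X_i')_{i\le h}$ be i.i.d. pairs of uniform signs with correlation $r$. If $U-X-X'$ is a Markov chain, then

$$I(U;X')\le r^2I(U;X).\tag{4}$$

Every classifier has cross-entropy at least $H(c\mid a(x))$, so $G\le I(c;a(x))$. Applying (4) to $c-x-a(x)$ with $r=\sqrt\alpha$ gives $G\le\alpha\ln C$. This proves Theorem 5. ∎

### A.3 Proof of Lemma 8

For $n=1$, (3) is an identity, because $\mathbb E_\zeta e^{\sqrt2\zeta\cdot\xi}=e^\beta$.

Fix a real $n\ge2$. By rounding to finer and finer nets of the sphere and using dominated convergence, we may assume that $\xi$ takes finitely many values $\xi_i$, with probabilities $p_i>0$. Let $\Gamma_{ij}=\xi_i\cdot\xi_j$.

**Step 1. Two interpolations.** For $\tau\in[0,1]$ and a vector $b$, define

$$
R_\tau(b)=\frac1n\ln\mathbb E\Big(\sum_ie^{b_i+\sqrt{2\tau/n}\,\zeta\cdot\xi_i}\Big)^n,
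\qquad
S_\tau(b)=\frac12\ln\sum_{i,j}e^{b_i+b_j+\tau\Gamma_{ij}} .
$$

Let $\sigma(\zeta)$ be the probability vector proportional to the summands in $R_\tau$. Let $P$ be the mean of $\sigma\sigma^\top$ when the law of $\zeta$ is reweighted by the $n$th power of that sum. Let $Q$ be the matrix of summands in $S_\tau$, normalized to total mass $1$. Both matrices are symmetric, entrywise positive and positive semidefinite. For $Q$, the last property follows from the Schur product theorem.

In each line below, $\nu$ denotes the gradient and $D=\operatorname{diag}\nu$. Direct differentiation, with Gaussian integration by parts for $\partial_\tau R_\tau$, gives

$$
\begin{aligned}
\nabla R_\tau&=P\mathbf 1,&\nabla^2R_\tau&=D+(n-1)P-n\nu\nu^\top,&n\,\partial_\tau R_\tau&=\beta+(n-1)\operatorname{tr}(P\Gamma),\\
\nabla S_\tau&=Q\mathbf 1,&\nabla^2S_\tau&=D+Q-2\nu\nu^\top,&2\,\partial_\tau S_\tau&=\operatorname{tr}(Q\Gamma).
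\end{aligned}\tag{5}
$$

Both functions are convex in $b$, are $\beta$-Lipschitz in $\tau$, and equal $\ln\sum_ie^{b_i}$ at $\tau=0$. Their convex conjugates $R_\tau^*,S_\tau^*$ are therefore finite exactly on the probability simplex, are Lipschitz in $\tau$, and equal $-H$ at $\tau=0$. They are continuous on the simplex, being finite lower semicontinuous convex functions on a polytope. Put

$$
J_\tau(\nu)=-nR^*_\tau(\nu)+2(n-1)S^*_\tau(\nu)+(n-2)H(\nu)-\tau\beta .
$$

Then $J_0\equiv0$. We show that $J_1\le0$.

**Step 2. Comparison at a maximizer.** Fix $\tau\in(0,1)$ and let $\nu$ maximize $J_\tau$. On a face of the simplex, the conjugates are those of the system with the missing indices deleted, as one sees by sending the corresponding $b_i$ to $-\infty$. We may thus assume that $\nu$ has full support.

The suprema defining $R_\tau^*(\nu)$ and $S_\tau^*(\nu)$ are then attained. Take $P$ and $Q$ at the respective optimizers, so that $P\mathbf 1=Q\mathbf 1=\nu$. The matrices

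$$\hat P=D^{-1/2}PD^{-1/2},\qquad\hat Q=D^{-1/2}QD^{-1/2}$$

fix $\sqrt\nu$. They are positive semidefinite and similar to stochastic matrices, so their spectra lie in $[0,1]$.

Write tangent vectors to the simplex as $D^{1/2}v$ with $v\perp\sqrt\nu$. By (5) and the implicit function theorem, the conjugates are smooth near $(\tau,\nu)$. Their Hessians in $v$ are $(I+(n-1)\hat P)^{-1}$ and $(I+\hat Q)^{-1}$, and the Hessian of $H$ is $-I$. Maximality therefore gives, on $\sqrt\nu^{\,\perp}$,

$$
n\big(I+(n-1)\hat P\big)^{-1}\succeq2(n-1)(I+\hat Q)^{-1}-(n-2)I\succeq n\big(I+(n-1)\hat Q\big)^{-1}.
$$

The second inequality holds because, for $q\in[0,1]$ and $n\ge2$,

$$
\frac{2(n-1)}{1+q}-(n-2)-\frac n{1+(n-1)q}=\frac{(n-1)(n-2)\,q(1-q)}{(1+q)(1+(n-1)q)}\ge0 .
$$

Inversion reverses the positive definite order, and $\hat P,\hat Q$ agree on $\sqrt\nu$. Hence $P\preceq Q$. Since $\Gamma\succeq0$, the envelope theorem and (5) give

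$$\partial_\tau J_\tau(\nu)=(n-1)\operatorname{tr}\big((P-Q)\Gamma\big)\le0 .$$

The function $\tau\mapsto\max_\nu J_\tau(\nu)$ is Lipschitz. Wherever it is differentiable, its derivative equals $\partial_\tau J_\tau$ at a maximizer. It is thus nonincreasing, and $J_1\le0$.

**Step 3. Evaluation.** Put $b^\circ_i=\ln p_i-\Lambda(\xi_i)$. For $\nu$ of full support, take $Q$ at the optimizer for $S^*_1(\nu)$. Then $-2S_1^*(\nu)=H(Q)+\operatorname{tr}(Q\Gamma)$, where $H(Q)$ is the entropy of the entries of $Q$.

The entries $\nu_ip_je^{\Gamma_{ij}-\Lambda(\xi_i)}$ also sum to $1$. The relative entropy of $Q$ with respect to them is nonnegative, which reads

$$-2S_1^*(\nu)\le H(\nu)-\nu\cdot b^\circ .$$

By continuity this holds on the whole simplex. Together with $J_1\le0$, it gives

$$
nR_1(b^\circ)=\max_\nu\big[n\,\nu\cdot b^\circ-nR_1^*(\nu)\big]\le\beta+\max_\nu\big[\nu\cdot b^\circ+H(\nu)\big]=\beta+\Psi(0).
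$$

This is (3).

**Step 4. The pointwise bound.** Let $v=\nabla\Psi(\theta)$. In (3), replace the convex function $\Psi$ by its tangent plane at $\theta$. This gives

$$\beta+\Psi(0)\ge n\big[\Psi(\theta)-v\cdot\theta+\|v\|^2\big]\ge n\big[\Psi(\theta)-\|\theta\|^2/4\big].$$

Let $n\to\infty$. ∎

### A.4 Proof of Theorem 6

**Lemma 11 (Classifier).** For any task and any vectors $\theta_1,\dots,\theta_C$,

$$G\ge\mathbb E[\theta_c\cdot\xi-\Psi(\theta_c)]-\mathbb E\Lambda(\xi)=V+\mathbb E\,T(\theta_c,m(x)).$$

*Proof.* Use the affine logits $g_j=\theta_j\cdot\xi-\Psi(\theta_j)+\ln\rho(j)$. By Jensen's inequality and the definition of $\Psi$,

$$
\mathbb E\ln\sum_je^{g_j}-\mathbb E\Lambda(\xi)\le\ln\sum_j\rho(j)\,\mathbb E\,e^{\theta_j\cdot\xi-\Lambda(\xi)-\Psi(\theta_j)}=0 .
$$

This proves the inequality. The equality follows from $\mathbb E[\xi\mid x,c]=m(x)$. ∎

**Lemma 12 (Covering).** Let $B=1+\beta$ and $0<\eta\le1$. There is a random vector $\theta$ such that, for every $m$ with $\|m\|^2\le\beta$,

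$$\mathbb P\big(T(\theta,m)\ge-\eta\big)\ge\Big(\frac\eta{15B}\Big)^3e^{-(1+\kappa_m)\beta}.$$

Here $\kappa_m=0$ if $\|m\|^2\le\beta/2$, and $\kappa_m=\kappa$ otherwise.

*Proof.* **Step 1. The distribution.** Let

$$\mathcal N=\{1\}\cup\big\{(\sqrt2+j/\sqrt B)^2:\ j=0,1,\dots,\lceil3B/\eta\rceil\big\}.$$

Its size $N$ is at most $6B/\eta$, and its largest element $\bar n$ is at least $8\beta/\eta$. Put $s_n=\sqrt{2/n}$ and

$$F(y)=e^\beta+\sum_{n\in\mathcal N}e^{n\Psi(s_ny)}.$$

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^h$. Lemma 8 gives $\int F\,d\gamma\le(N+1)e^\beta$. Draw $y$ from the law proportional to $F\,d\gamma$, draw $n$ independently and uniformly from $\mathcal N$, and set $\theta=s_ny$.

Fix $m=r\mathbf e$, with $\|\mathbf e\|=1$ and $0\le r\le\sqrt\beta$. Write $y=w+u\mathbf e$ with $w\perp\mathbf e$, and put

$$\phi_w(u)=\max_{n\in\mathcal N}T\big(s_n(w+u\mathbf e),m\big),\qquad u_n=\sqrt{2n}\,r .$$

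Since $\|\nabla\Psi\|\le\sqrt\beta$, the function $\phi_w$ is Lipschitz with constant $2\sqrt{2\beta}\le2B$. It therefore changes by at most $\eta/2$ over a distance $\ell=\eta/(4B)$.

**Step 2. Many lines contain a good point.** Call $w$ *good* if $\phi_w(u_{\bar n})\ge-\eta/2$. Let $w$ be standard Gaussian on $\mathbf e^\perp$, and put $s=s_{\bar n}$. Since $su_{\bar n}\mathbf e=2m$ and $\Psi(2m)\le r^2$,

$$\phi_w(u_{\bar n})\ge r^2-\Psi(2m+sw)\ge\Psi(2m)-\Psi(2m+sw).$$

The remainder $\Psi(2m+sw)-\Psi(2m)-s\nabla\Psi(2m)\cdot w$ is nonnegative by convexity. By Jensen's inequality, its mean is at most $s^2\beta/2\le\eta/8$. So it exceeds $\eta/2$ with probability at most $1/4$. The term $s\nabla\Psi(2m)\cdot w$ is nonpositive with probability at least $1/2$. Hence $w$ is good with probability at least $1/4$.

**Step 3. Each good line carries enough mass.** For good $w$, we find an interval of length $\ell$ on which

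$$\phi_w(u)\ge-\eta\qquad\text{and}\qquad F(w+u\mathbf e)\,e^{-u^2/2}\ge e^{-\kappa_m\beta-1/2}.\tag{6}$$

Let $u^*\in[0,u_{\bar n}]$ be the least $u\ge0$ with $\phi_w(u)\ge-\eta/2$.

If $u^*\le\sqrt{2\beta}$, the interval $[u^*-\ell,u^*]$ satisfies (6), because $F\ge e^\beta$.

Suppose instead that $u^*>\sqrt{2\beta}$. Then $u^*>u_1$, and $\phi_w(u^*)=-\eta/2$ by continuity. Let $u_n$, with $n\in\mathcal N$, be nearest to $u^*$.

- If $u^*\ge u_2$, the spacing of $\mathcal N$ gives $|u^*-u_n|\le1$.
- If $u^*<u_2=2r$, then $r^2>\beta/2$ and $\frac12(u^*-u_n)^2\le\frac18(u_2-u_1)^2=\kappa r^2\le\kappa_m\beta$.

Take the interval of length $\ell$ that starts at $u^*$ and heads toward $u_n$, in either direction if they coincide. On it we have $-\eta\le\phi_w(u)\le0$ and $\frac12(u-u_n)^2\le\kappa_m\beta+\frac12$. The bound $\phi_w(u)\le0$ implies

$$n\Psi(s_ny)\ge n(s_nur-r^2)=u_nu-u_n^2/2 .$$

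Therefore $F(y)e^{-u^2/2}\ge e^{-(u-u_n)^2/2}$, and (6) follows.

**Step 4. Integration.** Integrate (6) over these intervals and over good $w$. Given $y$, a maximizing $n$ is drawn with probability at least $1/N$. Thus

$$
\mathbb P(T\ge-\eta)\ge\frac14\cdot\frac{\ell\,e^{-\kappa_m\beta}}{\sqrt{2\pi e}}\cdot\frac1{N(N+1)e^\beta}\ge\frac{\eta^3}{2856\,B^3}\,e^{-(1+\kappa_m)\beta}.
$$

Here we used $4\sqrt{2\pi e}\le17$ and $N(N+1)\le42B^2/\eta^2$. Finally, $2856<15^3$. ∎

*Proof of Theorem 6.* Apply Lemma 12 with $\eta=\varepsilon/2$, and put $\delta=(\varepsilon/(30B))^3e^{-A\beta}$. The assumption on $C$ says that $C\delta\ge30B/\varepsilon$.

We form the classes greedily. Let $\mathcal R\le\mathcal D$ be the unassigned part of the input distribution, and let $p$ be its mass. By Fubini's theorem, some $\theta$ satisfies

$$\mathcal R\{x:T(\theta,m(x))\ge-\varepsilon/2\}\ge\delta p.$$

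While $\delta p\ge1/C$, restrict $\mathcal R$ to this set and scale the restriction down to mass $1/C$. Remove it from $\mathcal R$ and make it a class with vector $\theta$.

When the process stops, $p<1/(C\delta)$ and $p$ is a multiple of $1/C$. Split the remainder into classes of mass $1/C$, each with vector $0$. For these, $T(0,m)=-\Psi(0)-\|m\|^2\ge-\beta$. Lemma 11 now gives

$$G-V\ge-\frac\varepsilon2-\frac\beta{C\delta}\ge-\varepsilon.$$

Inequality (2) follows from Proposition 2. ∎

### A.5 Proof of Proposition 9

For any function $\theta(Y)$, the variable $e^{\theta(Y)\cdot\xi-\Psi(\theta(Y))-\Lambda(\xi)}$ has mean $1$ under the product of the laws of $Y$ and $\xi$. The Donsker–Varadhan inequality therefore gives

$$I(z;Y)\ge V+\mathbb E\,T(\theta(Y),m(x)).$$

It suffices to make the last term nonnegative.

Put $\bar\alpha=\mathbb E[z\cdot z^+]$, so that $\mathbb E\|m\|^2=\bar\alpha\beta$. For $y\ge0$, let $Y_y=\sqrt2\,y\,m(x)+\zeta$, with $\zeta$ independent standard Gaussian noise. Then

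$$\iota(y):=I(x;Y_y)=y^2\bar\alpha\beta-\mathrm{KL}(P_{Y_y}\|\gamma)$$

is continuous and vanishes at $0$. For $n=1$ or $n\ge2$, Lemma 8 and the Donsker–Varadhan inequality give $n\,\mathbb E\Psi(s_nY_y)\le\mathrm{KL}(P_{Y_y}\|\gamma)+\beta$, where $s_n=\sqrt{2/n}$. Hence

$$n\,\mathbb E\,T(s_nY_y,m)\ge\iota(y)-\beta-(y-\sqrt n)^2\bar\alpha\beta.\tag{7}$$

Suppose that $\iota(y)=A\beta$ for some $y$. Then $y^2\ge1/\bar\alpha\ge1$. If $y^2\ge2$, take $n=y^2$. Otherwise $\bar\alpha>1/2$, and some $n\in\{1,2\}$ has $(y-\sqrt n)^2\le\kappa$. In both cases the right side of (7) is nonnegative.

Suppose instead that $\iota(y)<A\beta$ for all $y$. Since $Y_y/(\sqrt2y)\to m(x)$ as $y\to\infty$, lower semicontinuity of mutual information gives $I(x;m(x))\le A\beta$. Take $Y=m(x)$ and $\theta=2Y$. Then $T=\|m\|^2-\Psi(2m)\ge0$ by Lemma 8.

For the last claim, (4) gives $I(z;Y)\le\alpha I(x;Y)$ in Example 3, while $V\to\alpha\beta$ as $h\to\infty$. ∎

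### A.6 Proof of Theorem 10

Draw independent standard Gaussian vectors $\zeta_1,\dots,\zeta_C$, and put

$$c=\arg\max_j\zeta_j\cdot z^+,\qquad\theta_j=\sqrt\beta\,\zeta_j/M_C.$$

Condition on the data. Then $\zeta_c=Xz^++w$, where $X$ is a maximum of $C$ standard normals and $w$ is an independent standard Gaussian on $(z^+)^\perp$. In particular $\mathbb E\theta_c=\xi^+$.

The maximum is a $1$-Lipschitz function, so Gaussian concentration gives $\mathbb Ee^{s(X-M_C)}\le e^{s^2/2}$ for all real $s$. For every $\xi'$ of norm $\sqrt\beta$, it follows that

$$\mathbb E\,e^{\theta_c\cdot\xi'}\le\exp\Big(\xi^+\cdot\xi'+\frac{\beta^2}{2M_C^2}\Big).$$

By Jensen's inequality, $\mathbb E\Psi(\theta_c)\le\Psi(\xi^+)+\beta^2/(2M_C^2)$.

Now average over the data. The definitions of $\Psi$ and $\Lambda$ give $\mathbb Ee^{\Psi(\xi^+)}=1$, so $\mathbb E\Psi(\xi^+)\le0$. By Lemma 11, the mean of $G$ over the Gaussian vectors is at least $V-\beta^2/(2M_C^2)$. Some choice of the vectors attains this bound. Since $M_C^2\sim2\ln C$, the upper bound on $C_{\rm view}$ follows.

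In Example 3, corresponding coordinates of $a^+(x)$ and $a(x)$ have correlation $\alpha$. Applying (4) to $c-a^+(x)-a(x)$ gives $G\le\alpha^2\ln C$. Letting $h\to\infty$, we obtain

$$\alpha/t-\varepsilon\le\alpha^2\ln C_{\rm view}(t,\varepsilon)\qquad\text{for every }\alpha\in(0,1].$$

The choice $\alpha=2t\varepsilon$ gives $\ln C_{\rm view}\ge1/(4t^2\varepsilon)$. ∎
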